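\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}

\title{Symmetric Relaxation Systems\\ can be Optimally Controlled without Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the adaptive control of an unknown stochastic linear network in which only $n$ of the $N$ nodes can be measured and actuated. For stable, symmetric, positive semidefinite dynamic matrices, we prove that the minimax regret over a long horizon $T$ is $\Theta(n^2\log^2T)$, \emph{however many nodes are hidden and however densely they are coupled}. The rate is attained by an efficient deterministic controller that never injects a probing signal. Without symmetry, the regret is $\Omega(\sqrt T)$ already for three nodes. The main step is to show that optimal feedback, which in general conceals part of the dynamics from the learner, cannot do so in this class.
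\end{abstract}

\section{Introduction}

Controlling a system while learning its dynamics is a basic problem in adaptive control and reinforcement learning. We study it for a network of $N$ nodes, of which $n$ carry a sensor and an actuator and the rest are hidden:
\begin{align}
\label{eq:model}
x_{t+1}=Ax_t+P^\top u_t+\xi_t,\qquad y_t=Px_t+\eta_t .
\end{align}
Here $P=[\,I_n\ \ 0\,]$ selects the accessible nodes, and the noise vectors $\xi_t\sim\mathcal N(0,I_N)$ and $\eta_t\sim\mathcal N(0,\nu^2I_n)$ are all independent. The sensor noise level $\nu\ge0$ is known and may vanish. Neither $A$ nor $N$ is known. The network runs freely in its stationary regime until time $0$. From then on, a possibly randomized policy chooses $u_t\in\R^n$ from $y_0,\dots,y_t$. For a price of control $r>0$, its regret is
\begin{align}
\Reg_T=\E\sum_{t=0}^{T-1}\big(\|y_{t+1}\|^2+r\|u_t\|^2\big)-TJ^\star,
\end{align}
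where $J^\star$ is the average cost of the optimal linear-quadratic-Gaussian (LQG) controller, which knows $A$.

The classical obstacle is that good control produces poor data. Under a fixed feedback law, different systems can generate the same observations while calling for different controllers \cite{polderman}. The learner must then perturb the system on purpose, and the cost of this exploration leads to regret of order $\sqrt T$ \cite{simchowitzfoster,ziemann}.

Our starting point is the work of Vu, Lokhov and Vuffray \cite{vu}. They show that for symmetric $A$, the observed blocks $PA^jP^\top$ can be estimated from passive data by a difference of two lagged covariances. These blocks are also the response of the sensors in \eqref{eq:model} to an impulse at the actuators, so a symmetric network reveals how it would react to inputs that were never applied. This alone does not beat $\sqrt T$. Each passive step costs constant regret, and once the controller is switched on, the dynamics is no longer symmetric and the covariance identity fails.

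In this paper, we show that the information survives under optimal feedback. Fix $\rho\in(0,1)$, and let $\cS$ be the class of symmetric matrices of any size $N\ge n$ with
\[
0\preceq A\preceq\rho I .
\]
These are discrete-time relaxation systems \cite{willems}. They include standard discretizations of heat flow, resistor-capacitor networks, damped consensus and gradient flows of convex quadratics. We prove that every system in $\cS$ is stably identifiable, to first order, under its own optimal controller. We turn this into an algorithm with regret $\mathcal O(n^2\log^2T)$, uniformly over $\cS$, and we prove a matching lower bound. No sparsity, controllability, observability or persistence of excitation is assumed. Finally, we show that the same model without symmetry has regret $\Omega(\sqrt T)$.

\section{Related Work}

For fully observed linear-quadratic control, regret $\tilde{\mathcal O}(\sqrt T)$ is achievable \cite{abbasi,mania} and in general optimal \cite{simchowitzfoster}. Polylogarithmic regret is possible if the whole state is observed and the input matrix is known \cite{cassel,jedra}, which in \eqref{eq:model} is the case $N=n$, $\nu=0$. It is also possible when inputs are not penalized or the penalty is singular \cite{lai,guo,vignola}. Theorem~\ref{thm:nonsym} shows that a known input matrix does not suffice once nodes are hidden.

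Under partial observations, the general rate for unknown stable systems is $\tilde{\mathcal O}(\sqrt T)$ \cite{mania,improper}, and lower bounds of order $\sqrt T$ are proved in \cite{ziemann}. The work \cite{lale} obtains polylogarithmic regret by assuming that the controllers in use are persistently exciting. Closest to our question, Liu \cite{liu1,liu2} studies finitely parametrized families and gives identifiability conditions under which regret is logarithmic. These conditions have to be checked for the family at hand. Our contribution is to prove closed-loop identifiability for a natural class of unbounded order, with constants independent of the order, and to determine the minimax regret of that class.

The covariance identity of \cite{vu} is a discrete fluctuation-dissipation relation \cite{kubo}. For the first power of $A$ it also appears in \cite{chen}. Optimal control of known relaxation systems is studied in \cite{pates}. We use the Youla parametrization and Wiener--Hopf factorization \cite{youla}, with controllers that act on the estimated free output as in \cite{improper}. Our lower bounds follow the reductions from control to estimation of \cite{cassel,simchowitzfoster,ziemann}.

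\section{Methods and Results}

Throughout, $c,C>0$ denote constants that depend only on $(\rho,r,\nu)$. They never depend on $n$, $N$, $A$ or $T$. We write $\|\cdot\|$ for the Euclidean and spectral norms.

\subsection{Learning under optimal feedback}

A \emph{filter} is a series $X=\sum_{j\in\mathbb Z}X_jq^j$ with summable real matrix coefficients. It acts on signals by $(Xv)_t=\sum_jX_jv_{t-j}$, and its adjoint is $X^*=\sum_jX_j^\top q^{-j}$. It is \emph{causal} if $X_j=0$ for $j<0$, \emph{even} if $X_j=X_{-j}=X_j^\top$, and of \emph{degree} at most $m$ if $X_j=0$ for $|j|>m$. We write $[X]_{\ge k}$ for the part with $j\ge k$, and
\[
|X|_1=\sum_j\|X_j\|,\qquad |X|_2=\Big(\sum_j\|X_j\|^2\Big)^{1/2}.
\]

Let $v_t$ be the \emph{free output}, which is what the sensors would read if no input were ever applied. Then $y=v+Hu$, where $H=\sum_{j\ge1}PA^{j-1}P^\top q^j$. The \emph{spectrum} of $v$ is the filter $F$ with $F_j=\E[v_{t+j}v_t^\top]$. For symmetric $A$ it is even, with $F_j=PA^{|j|}(I-A^2)^{-1}P^\top+\nu^2I\,\mathbf 1_{j=0}$. The identity of \cite{vu} then reads
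\begin{align}
\label{eq:fdt}
H=\h(F-\nu^2I),\qquad\text{where}\quad \h(X):=\sum_{j\ge1}(X_{j-1}-X_{j+1})\,q^j .
\end{align}

A controller that knows $H$ can compute $v$ and play $u=Qv$ for a causal filter $Q$. Its average cost is
\[
J(Q)=\Tr\big((I+HQ)F(I+HQ)^*+rQFQ^*\big)_0 .
\]
The LQG controller has this form. Its filter $Q^\star$ satisfies $J(Q^\star)=J^\star$ and the first-order condition
\begin{align}
\label{eq:wh}
\cW_F(Q^\star)=0,\qquad\text{where}\quad \cW_F(Q):=\big[(rI+H^*H)QF+H^*F\big]_{\ge0}.
\end{align}
For an even estimate $\hat F$, we put $\hat H=\h(\hat F-\nu^2I)$ and define $\cW_{\hat F}$ by the same formula.

A learner can instead form $z=y-\hat Hu$ and play $u=\hat Qz$. Then $z=v+\h(F-\hat F)\hat Qz$. To first order in the error, the spectrum of $z$ is $\hat F+\cL_{\hat Q\hat F}(F-\hat F)$, where
\begin{align}
\cL_B(X):=X+\h(X)B+\big(\h(X)B\big)^* .
\end{align}
An error $X$ thus enters the data twice, once through the noise and once through the response to the feedback. Our first result says that under optimal feedback these two effects cannot cancel.

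\begin{theorem}
\label{thm:ident}
\textbf{(Closed-Loop Identifiability):} For every $A\in\cS$ and every even filter $X$,
\[
|X|_2\le C\,|\cL_{Q^\star F}(X)|_2 .
\]
\end{theorem}

The theorem holds for every $r>0$ and $\rho<1$, so the feedback terms need not be small.

\subsection{Control without exploration}

Theorem~\ref{thm:ident} suggests correcting the model by inverting $\cL$ on the data that the controller produces anyway. Set $m=\lceil C_1\log T\rceil$ and $L_k=2^k\lceil C_2nm^2\rceil$, and start from $\hat F=\hat Q=0$. Epoch $k=0,1,\dots$ consists of the following steps, with time counted from the start of the epoch.

\begin{enumerate}
\item For $0\le t<L_k$, compute $z_t=y_t-\sum_{j=1}^t\hat H_ju_{t-j}$ and play $u_t=\sum_{j=0}^t\hat Q_jz_{t-j}$. Then play $0$ for $m$ steps.
\item Form the filter $\hat\Phi$ of degree $3m+1$ with $\hat\Phi_j=\hat\Phi_{-j}^\top=\frac1{L_k}\sum_{t=0}^{L_k-1-j}z_{t+j}z_t^\top$ for $0\le j\le 3m+1$.
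\item Add to $\hat F$ an even filter $X$ of degree at most $m$ that minimizes $|\cL_{\hat Q\hat F}(X)-(\hat\Phi-\hat F)|_2$.
\item Using the new $\hat F$, replace $\hat Q$ by a causal filter of degree at most $m$ that minimizes $|\cW_{\hat F}(\cdot)|_2$.
\end{enumerate}
As a fail-safe, if Step 1 ever prescribes an input of norm larger than $T$, the algorithm plays $0$ at that time and ever after.

Steps 3 and 4 are convex programs in $\mathcal O(n^2\log T)$ variables, and they are solved $\mathcal O(\log T)$ times. No model of the hidden nodes is built.

\begin{theorem}
\label{thm:upper}
\textbf{(Finite-Time Regret):} There are constants $C_1,C_2$, depending only on $(\rho,r,\nu)$, such that for all $n\ge1$, $T\ge2$ and $A\in\cS$, the algorithm satisfies
\[
\Reg_T\le C\,n^2\log^2T .
\]
\end{theorem}

\subsection{Lower bounds}

Both the power of $n$ and the power of $\log T$ are optimal.

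\begin{theorem}
\label{thm:lower}
\textbf{(Optimality):} If $T\ge\max(C,n^{20})$, then for every policy there is an $A\in\cS$ with $N\le n\log T$ for which $\Reg_T\ge c\,n^2\log^2T$.
\end{theorem}

The next result keeps the same sensors, actuators, noise and cost, and drops only the structure of $A$.

\begin{theorem}
\label{thm:nonsym}
\textbf{(Regret without Symmetry):} Let $n=1$, $N=3$, $\nu=0$ and $T\ge C$. For every policy there is a non-symmetric $A$ with $\|A\|\le\rho$ for which $\Reg_T\ge c\sqrt T$.
\end{theorem}

\section{Analysis}

We begin with Theorem~\ref{thm:ident}, which contains the main idea. We then collect four auxiliary lemmas and deduce Theorems~\ref{thm:upper}--\ref{thm:nonsym}.

\medskip
\noindent\textit{Notation.} Let $|X|_F=(\sum_j\|X_j\|_F^2)^{1/2}\le\sqrt n\,|X|_2$. By Young's inequality, each of the norms $|\cdot|_1$, $|\cdot|_2$, $|\cdot|_F$ satisfies $|XY|\le|X|_1|Y|$ and $|XY|\le|X|\,|Y|_1$. Truncations do not increase these norms, and $|\h(X)|\le2|X|$.

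We call a filter \emph{tame} if $\|X_j\|\le Ce^{-c|j|}$. Products of tame filters are tame. If $X$ is tame and $\|X(q)^{-1}\|\le C$ for $|q|=1$, then $X^{-1}$ is tame. Indeed, $X$ is Lipschitz near the unit circle, so $X^{-1}$ is bounded on an annulus of width $c$, and Cauchy's estimates apply.

\medskip
\noindent\textit{Standard facts.} We use the following facts of LQG theory \cite{anderson,kailath}, written for $A\in\cS$. Put $R=(I-qA)^{-1}$. The control Riccati equation has a solution $0\preceq\Pi\preceq(1-\rho^2)^{-1}I$. With $\Omega=rI+P\Pi P^\top$, the optimal gain is $G=\Omega^{-1}P\Pi A$. The matrix $A_c=A-P^\top G$ has spectral radius less than one, and
\begin{align}
\label{eq:riccati}
\Pi=P^\top P+A_c^\top\Pi A,\qquad rG=P\Pi A_c .
\end{align}
The filter $\Delta=I+qGRP^\top$ satisfies
\begin{align}
\label{eq:delta}
rI+H^*H=\Delta^*\Omega\Delta,\qquad \Delta^{-1}=I-qG(I-qA_c)^{-1}P^\top .
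\end{align}
In the free system, let $\hat x_t=\E[x_t\mid v_s,\ s\le t]$, and let $\Sigma\preceq(I-A^2)^{-1}$ be the covariance of $x_t-\hat x_t$. By the separation principle, the optimal input $u^\circ=Q^\star v$ solves
\begin{align}
\label{eq:separation}
\Delta u^\circ=-G\hat x .
\end{align}
Finally, put $\Sigma_p=I+A\Sigma A$ and $\Lambda=P\Sigma_pP^\top+\nu^2I\succeq I$. Then $F=\Psi\Psi^*$, where the causal filter $\Psi=\Lambda^{1/2}+qPAR\Sigma_pP^\top\Lambda^{-1/2}$ has a causal inverse.

\subsection{Proof of Theorem~\ref{thm:ident}}

The matrix $A_c$ is not symmetric in general. We first show that it nevertheless contracts the Euclidean norm.

\begin{lemma}[Optimal Feedback is Dissipative]
\label{lem:dissipative}
If $A\in\cS$, then $A_c^\top A_c\preceq A$.
\end{lemma}

\begin{proof}
Let $Z=\Pi A_c$ and $M=I+\Pi^2/r$. By \eqref{eq:riccati}, $A_c=A-P^\top PZ/r$ and $\Pi=P^\top P+Z^\top A$. Hence
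\[
MA_c=A_c+\Pi Z/r=A+Z^\top AZ/r\succeq0 .
\]
So $B=M^{1/2}A_cM^{-1/2}$ is symmetric and positive semidefinite. Its spectral radius is less than one, so $B^2\preceq B$. This is the same as $A_c^\top MA_c\preceq MA_c$, that is,
\[
A_c^\top A_c+Z^\top Z/r\preceq A+Z^\top AZ/r .
\]
The claim follows because $A\preceq I$.
\end{proof}

\begin{lemma}[Absence of Zeros]
\label{lem:zeros}
Let $A\in\cS$ and
\[
\Theta(w)=I+G\big[wI+(1-w^2)\Sigma A\big](I-wA)^{-1}P^\top .
\]
For every complex $w$ with $|w|\le1$, the matrix $\Theta(w)$ is invertible and $\|\Theta(w)^{-1}\|\le C$.
\end{lemma}

\begin{proof}
Fix $u\in\mathbb C^n$ and put
\[
a=(I-wA)^{-1}P^\top u,\qquad b=(1-w^2)\Sigma Aa,\qquad x=wa+b,\qquad f=\Theta(w)u=u+Gx .
\]
Then $A_cx+P^\top f=Ax+P^\top u=a+Ab$. By Lemma~\ref{lem:dissipative},
\begin{align}
\label{eq:energy}
\|a+Ab\|^2-x^*Ax\le2\|x\|\|f\|+\|f\|^2 .
\end{align}
Let $\mu=a^*A\Sigma Aa\ge0$, so that $b^*Aa=(1-\bar w^2)\mu$. Expanding the left side of \eqref{eq:energy} gives
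\[
a^*(I-|w|^2A)a+2|1-w|^2(1+\re w)\,\mu-b^*(A-A^2)b .
\]
We have $2(1+\re w)\ge|1+w|^2$, and $\Sigma\preceq(I-A^2)^{-1}$ implies $\Sigma(I-A^2)\Sigma\preceq\Sigma$. The middle term is therefore at least $|1-w^2|^2\mu\ge b^*(I-A^2)b$. So the left side of \eqref{eq:energy} is at least
\[
a^*(I-A)a+b^*(I-A)b\ge\tfrac12(1-\rho)\|x\|^2 .
\]
It follows that $\|x\|\le5\|f\|/(1-\rho)$, and then $\|u\|=\|f-Gx\|\le C\|f\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
We first compute $Q^\star F$, which is the cross-spectrum of $u^\circ$ and $v$. In the free system, the cross-spectrum of $x$ and $v$ is $RR^*P^\top$. The error $x_t-\hat x_t$ is uncorrelated with $v_s$ for $s\le t$, and its covariance with $v_{t+j}$ is $\Sigma A^jP^\top$ for $j\ge1$. Thus \eqref{eq:separation} gives
\begin{align}
\label{eq:QF}
\Delta Q^\star F=-G\,(R-q^{-1}\Sigma A)\,R^*P^\top .
\end{align}
Let $V=I+(q-q^{-1})Q^\star F$. Since $A$ is symmetric, $(q-q^{-1})RR^*=qR-q^{-1}R^*$. Inserting this into \eqref{eq:QF}, the terms containing $R$ cancel:
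\[
\Delta V=I+G\big[q^{-1}I+(1-q^{-2})\Sigma A\big]R^*P^\top=\Theta(q^{-1}).
\]
Hence $V=\Delta^{-1}U^*$, where $U(q)=\Theta(q)^\top$. The filters $\Delta^{\pm1}$ are causal and tame by \eqref{eq:delta} and Lemma~\ref{lem:dissipative}. So are $U^{\pm1}$, by Lemma~\ref{lem:zeros}.

Now let $X$ be even, and put $D=\h(X)$ and $Y=\cL_{Q^\star F}(X)$. Evenness gives $(q-q^{-1})X=D-D^*$. Therefore $(q-q^{-1})Y=DV-(DV)^*$, and
\[
U^{-1}(q-q^{-1})Y(U^*)^{-1}=U^{-1}D\Delta^{-1}-\big(U^{-1}D\Delta^{-1}\big)^* .
\]
The first term on the right contains only positive powers of $q$, and the second only negative powers. Consequently
\[
D=U\,\big[U^{-1}(q-q^{-1})Y(U^*)^{-1}\big]_{\ge1}\,\Delta ,
\]
and $|D|_2\le C|Y|_2$. Since $Q^\star F$ is tame by \eqref{eq:QF}, we conclude that $|X|_2\le|Y|_2+2|D|_2|Q^\star F|_1\le C|Y|_2$.
\end{proof}

\subsection{Auxiliary Lemmas}

On the unit circle, $F=PRR^*P^\top+\nu^2I\succeq I/4$. So $F^{-1}$ is tame, and hence so are $Q^\star$ and $\Psi^{-1}=\Psi^*F^{-1}$. Let $\bar F$ and $\bar Q$ be the truncations of $F$ and $Q^\star$ to degree $m$. We fix $C_1\ge10$ so that
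\[
\rho^m\le T^{-10},\qquad |F-\bar F|_1+|Q^\star-\bar Q|_1\le CT^{-10}.
\]
For a causal filter, write $\langle X\rangle=\sum_jj\|X_j\|$. Then $\langle XY\rangle\le\langle X\rangle|Y|_1+|X|_1\langle Y\rangle$.

\begin{lemma}[Certainty Equivalence]
\label{lem:ce}
There is a constant $c_0>0$ with the following property. Let $A\in\cS$, and let $\hat F$ be even of degree at most $m$, with $|\hat F-F|_2\le e$ for some $e\in[T^{-1},c_0m^{-1/2}]$. Let $\hat Q$ be given by Step 4. Then $S=(I-(H-\hat H)\hat Q)^{-1}$ exists and is causal, and:
\begin{itemize}
\item[(a)] $|\hat Q|_1+|S|_1\le C$ and $\langle\hat Q\rangle+\langle S\rangle\le Cm$;
\item[(b)] $J(\hat QS)-J^\star\le Cne^2$;
\item[(c)] $|SFS^*-\hat F-\cL_{\hat Q\hat F}(F-\hat F)|_2\le C\sqrt m\,e^2$;
\item[(d)] $|X|_2\le C|\cL_{\hat Q\hat F}(X)|_2$ for all even $X$.
\end{itemize}
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $|\hat F-F|_1\le C\sqrt m\,e\le Cc_0$. Let $\cT_F$ be the linear part of the affine map $\cW_F$. The factorizations of $rI+H^*H$ and $F$ give, for causal $Q$,
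\[
\Omega\Delta Q\Psi=\big[(\Delta^*)^{-1}\,\cT_F(Q)\,(\Psi^*)^{-1}\big]_{\ge0}.
\]
Hence $|Q|_2\le C|\cT_F(Q)|_2$. Since $|\cT_{\hat F}(Q)-\cT_F(Q)|_2\le Cc_0|Q|_2$, the same bound holds for $\cT_{\hat F}$, with twice the constant, if $c_0$ is small. Replacing the factors in $\cW_F(Q^\star)=0$ one at a time gives $|\cW_{\hat F}(\bar Q)|_2\le Ce$. By minimality of $\hat Q$, we get $|\cT_{\hat F}(\hat Q-\bar Q)|_2\le 2Ce$. Thus
\[
|\hat Q-Q^\star|_2\le Ce,\qquad |\hat Q-Q^\star|_1\le C\sqrt m\,e .
\]
In particular $|\hat Q\hat F-Q^\star F|_1\le Cc_0$, so (d) follows from Theorem~\ref{thm:ident}.

Put $D=H-\hat H=\h(F-\hat F)$. Then $|D\hat Q|_2\le Ce$, $|D\hat Q|_1\le C\sqrt m\,e\le1/2$ and $\langle D\hat Q\rangle\le Cm$. The series $S=\sum_{i\ge0}(D\hat Q)^i$ gives (a), together with
\[
|S-I|_2\le Ce,\qquad |S-I|_1\le C\sqrt m\,e,\qquad |S-I-D\hat Q|_2\le C\sqrt m\,e^2 .
\]
So $SFS^*$ equals $F+D\hat QF+(D\hat QF)^*$ up to $C\sqrt m\,e^2$ in $|\cdot|_2$. Replacing $F$ by $\hat F$ in the last two terms costs as much, which proves (c). Finally, $J$ is quadratic and is minimized at $Q^\star$, so $J(Q)-J^\star\le C|Q-Q^\star|_F^2$ for causal $Q$. Since $|\hat QS-Q^\star|_2\le Ce$, we obtain (b).
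\end{proof}

\begin{lemma}[Empirical Covariances]
\label{lem:cov}
Let $A\in\cS$, let $X$ be a fixed causal filter with $|X|_1\le C$ and $\langle X\rangle\le Cm$, and let $z_t=\sum_{j=0}^tX_jv_{t-j}$. Then, with larger constants:
\begin{itemize}
\item[(a)] $\sum_{t\ge0}\|\E[z_{t+i}z_t^\top]-(XFX^*)_i\|\le Cm$ for every $i\ge0$;
\item[(b)] if $\hat\Phi$ is formed as in Step 2 from $L\ge nm^2$ samples, then with probability at least $1-2e^{-m}$ it is within $C\sqrt{nm/L}$, in $|\cdot|_2$, of the truncation of $XFX^*$ to degree $3m+1$.
\end{itemize}
\end{lemma}

\begin{proof}
The $t$-th term in (a) is at most $2|X|_1|F|_1\sum_{j>t}\|X_j\|$, which proves (a). It follows that the bias in (b) is at most $Cm^{3/2}/L\le C\sqrt{nm/L}$.

Let $E_i=\hat\Phi_i-\E\hat\Phi_i$. By a standard net argument, $|E|_2$ is at most $C$ times the largest of $e^{Cnm}$ sums
\[
\sum_{i=0}^{3m+1}\alpha_i\,a_i^\top E_ib_i ,
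\]
where $\alpha$ and all $a_i,b_i$ are unit vectors. Each sum is a centered quadratic form in $(z_t)_{t<L}$. Its matrix $B$ has $\|B\|_F\le L^{-1/2}$ and $\|B\|\le\sqrt{3m+2}/L$. The Gaussian vector $(z_t)_{t<L}$ has covariance of norm at most $|X|_1^2|F|_1\le C$. By the Hanson--Wright inequality \cite{rudelson}, each sum exceeds $C(\|B\|_F\sqrt s+\|B\|s)$ with probability at most $2e^{-s}$. Take $s$ to be a large multiple of $nm$, apply a union bound, and use $L\ge nm^2$.
\end{proof}

For the lower bounds, we compare a policy with the optimal stationary signals $u^\circ=Q^\star v$ and $y^\circ=v+Hu^\circ$, driven by the same noise. Put $\tilde u=u-u^\circ$, where $u_t=0$ for $t<0$. Then $y=y^\circ+H\tilde u$.

\begin{lemma}[Regret Controls the Input]
\label{lem:regret}
Let $\|A\|\le\rho$, with $A$ not necessarily symmetric. For every policy and every tame causal filter $X$,
\[
\sum_{t=0}^{T-1}\E\|(X\tilde u)_t\|^2\le C\big(\max(\Reg_T,0)+n\big).
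\]
\end{lemma}

\begin{proof}
We may assume that the regret is finite. The optimality condition \eqref{eq:wh} does not require symmetry. It says that the Gaussian vector $g_t=ru_t^\circ+\sum_{j\ge1}H_j^\top y^\circ_{t+j}$ is independent of $(v_s)_{s\le t}$. Since $\tilde u_t$ is a function of $(v_s)_{s\le t}$ and of the policy's own randomness, $\E[g_t^\top\tilde u_t]=0$. Expanding the cost around $(y^\circ,u^\circ)$ and dropping the squares of $H\tilde u$ gives
\[
\Reg_T\ge r\sum_{t=0}^{T-1}\E\|\tilde u_t\|^2-2\sum_{t=0}^{T-1}\sum_{j>T-t}\E\big[\tilde u_t^\top H_j^\top y^\circ_{t+j}\big]+2\sum_{t<0}\sum_{j=1-t}^{T-t}\E\big[\tilde u_t^\top H_j^\top y^\circ_{t+j}\big].
\]
Here $\|H_j\|\le\rho^{j-1}$ and $\E\|y_t^\circ\|^2+r\E\|u^\circ_t\|^2=J^\star\le\Tr F_0\le Cn$. The last term is thus at most $Cn$ in absolute value. By Cauchy--Schwarz, the middle term is at most half of the first plus $Cn$ in absolute value. This proves the claim for $X=I$. For general $X$, use Young's inequality, and note that negative times contribute at most $Cn$ because $X$ is tame.
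\end{proof}

The last lemma uses the submultiplicative norm $|X|_{\exp}=\sum_j2^{|j|}\|X_j\|$.

\begin{lemma}[A Hard Family]
\label{lem:family}
Let $T\ge\max(C,n^{20})$. There are an integer $d\ge cn^2\log T$ and systems $A^\theta\in\cS$ with $N\le n\log T$, indexed by $\theta\in[-T^{-1/4},T^{-1/4}]^d$, with the following properties.
\begin{itemize}
\item[(a)] The spectrum $F^\theta$ is affine in $\theta$, and $X^\alpha=\partial F^\theta/\partial\theta_\alpha$ satisfies $|X^\alpha|_F=1$ and $|X^\alpha|_1\le T^{1/50}$.
\item[(b)] The spectrum of $y^\circ$ is at least $I/2$ on the unit circle, and $u^\circ=K^\theta y^\circ$ for a causal filter with $|K^\theta|_{\exp}\le1$.
\item[(c)] $|K^\theta-K^{\theta'}|_F\ge c\|\theta-\theta'\|$ and $|K^\theta-K^{\theta'}|_{\exp}\le CT^{1/50}\|\theta-\theta'\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\beta\le\min(\rho,1/4)$ be a small constant, and let $p$ be the largest integer with $(11/\beta)^p\le T^{1/100}$. For $0\le i\le p$, put $\lambda_i=\beta i/p$ and $f_i=\sum_j\lambda_i^{|j|}q^j/(1-\lambda_i^2)$.

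If the matrices $W_i\succeq0$ sum to $I_n$, then $\nu^2I+\sum_iW_if_i$ is the spectrum of a system in $\cS$ with $N=n(p+1)$. To see this, take the block-diagonal dynamics with blocks $\lambda_iI_n$. Observe it through $[\,W_0^{1/2}\ \cdots\ W_p^{1/2}\,]$, which has orthonormal rows, and rotate this matrix to $P$.

Let $\mathcal X$ be the space of filters $X=\sum_ia_if_i$ with symmetric matrices $a_i$ summing to zero. The coefficients of each Lagrange polynomial for the nodes $\lambda_i$ have absolute sum at most $(4p/\beta)^p/p!\le T^{1/100}$. Combining $X_0,\dots,X_p$ with these coefficients yields $a_i/(1-\lambda_i^2)$. So for large $T$,
\begin{align}
\label{eq:vandermonde}
\|a_i\|\le T^{1/100}|X|_F,\qquad |X|_{\exp}\le T^{1/50}|X|_F .
\end{align}
In particular, $\mathcal X$ has dimension $d=pn(n+1)/2\le T^{1/8}$. Choose a basis $(X^\alpha)$ that is orthonormal for $|\cdot|_F$, and set
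\[
F^\theta=\nu^2I+\frac1{p+1}\sum_if_iI+\sum_\alpha\theta_\alpha X^\alpha .
\]
Since $\|\theta\|\le T^{-3/16}$, the bound \eqref{eq:vandermonde} shows that all weights $W_i$ are positive definite for large $T$. This proves (a).

Put $\kappa=1+\nu^2$ and $Y=F^\theta-\kappa I$. For large $T$ we have $|Y|_{\exp}\le C\beta$. In this proof, $C$ does not depend on $\beta$. Since $H=qI+\h(Y)$, also $|H^*H-I|_{\exp}\le C\beta$. Equation \eqref{eq:wh} becomes
\[
(1+r)\kappa\,Q^\star=-[q^{-1}Y]_{\ge0}-\big[\h(Y)^*Y+(H^*H-I)Q^\star F^\theta+(1+r)Q^\star Y\big]_{\ge0}.
\]
For small $\beta$, this exhibits $Q^\star$ as the fixed point of a contraction in both $|\cdot|_1$ and $|\cdot|_{\exp}$. Hence $|Q^\star|_{\exp}\le C\beta$. Part (b) follows, with $K^\theta=Q^\star(I+HQ^\star)^{-1}$.

Every term in the second bracket contains two factors of size $\mathcal O(\beta)$, and so does $K^\theta-Q^\star$. Subtracting the equations for $\theta$ and $\theta'$, and writing $X=F^\theta-F^{\theta'}$, we therefore get
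\[
\Big|K^\theta-K^{\theta'}+\frac{[q^{-1}X]_{\ge0}}{(1+r)\kappa}\Big|\le C\beta\,|X|
\]
in both $|\cdot|_F$ and $|\cdot|_{\exp}$. Now $X$ is even and $X_0-X_2=\sum_ia_i=0$. Thus $|[q^{-1}X]_{\ge0}|_F^2\ge|X|_F^2/3=\|\theta-\theta'\|^2/3$. Together with \eqref{eq:vandermonde}, this gives (c) for small $\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Epoch $0$ applies no input and costs at most $Cn(L_0+m)\le Cn^2\log^2T$. We may therefore assume $L_0\le T$. Then $n,m\le T$, and every epoch that is started has $L_k\le2T$. Put $\varepsilon_k=\sqrt{nm/L_k}$, so that $\varepsilon_k\ge1/T$ and $\sqrt m\,\varepsilon_k\le C_2^{-1/2}$.

Call epoch $k\ge1$ \emph{good} if, at its start, the fail-safe has not fired and $|\hat F-F|_2\le e_k:=C_3\varepsilon_k$. We will choose $C_3\ge1$ first and then $C_2\ge(C_3/c_0)^2$, so that Lemma~\ref{lem:ce} applies in good epochs.

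\medskip
\noindent\emph{Decoupling from the past.} Fix $k\ge1$, and let $t_0$ be the first of the $m$ idle steps that precede epoch $k$. Let $v'$ be the output of the free system started at time $t_0$ from an independent stationary state $x'$ and driven by the actual noise afterwards. It has the law of $v$, and it is independent of $\hat F$, $\hat Q$ and the event that the epoch is good.

In the time of the epoch, $y=v'+f+Hu$, where $u$ contains only the inputs of this epoch and $f_t=PA^{m+t}(x_{t_0}-x')$. All earlier inputs have norm at most $T$, and a stationary free state $x$ satisfies $\E\|PA^jx\|^2\le Cn\rho^{2j}$. Hence
\begin{align}
\label{eq:f}
\E\sum_{t\ge0}\|f_t\|^2\le CT^2\rho^{2m}\le CT^{-18}.
\end{align}
Set all signals to zero before the epoch. In a good epoch run without the fail-safe, the active steps obey
\begin{align}
\label{eq:loop}
z=S(v'+f),\qquad u=\hat QS(v'+f),\qquad y=(I+H\hat QS)(v'+f).
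\end{align}

\medskip
\noindent\emph{All epochs are good.} Suppose that epoch $k$ is good. Outside an event of probability $CT^{-9}$, the following three statements hold:
\begin{itemize}
\item $\sum_t\|f_t\|^2\le T^{-8}$, by \eqref{eq:f} and Markov's inequality;
\item $\|(Sv')_t\|\le C\sqrt{nm}$ for all $t<L_k$, by Gaussian tail bounds;
\item the conclusion of Lemma~\ref{lem:cov}(b) holds for $Sv'$.
\end{itemize}
The inputs then have norm at most $C\sqrt{nm}$. Since $T\ge C_2nm^2$, the fail-safe does not fire if $C_2$ is large. Moreover, $f$ changes $\hat\Phi$ by at most $Cm\sqrt n\,T^{-4}\le C\varepsilon_k$ in $|\cdot|_2$.

Consider the candidate $X=\bar F-\hat F$ in Step 3. The filter $\cL_{\hat Q\hat F}(X)$ has degree at most $3m+1$. By Lemmas~\ref{lem:ce}(c) and~\ref{lem:cov}(b), the objective at this candidate is at most $C(\varepsilon_k+\sqrt m\,e_k^2)$. The minimizer does at least as well, so Lemma~\ref{lem:ce}(d) shows that the new estimate satisfies
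\begin{align}
\label{eq:recursion}
|\hat F_{\rm new}-F|_2\le C_4\big(\varepsilon_k+\sqrt m\,e_k^2\big).
\end{align}
Here $C_4\ge1$ does not depend on $C_2$ or $C_3$. In epoch $0$ we have $z=v$, and $\cL_0$ is the identity, so \eqref{eq:recursion} holds there without its second term.

Take $C_3=3C_4$ and $C_2\ge C_3^4$. The right side of \eqref{eq:recursion} is then at most $2C_4\varepsilon_k\le e_{k+1}$. By induction, with probability at least $1-CT^{-8}$, all epochs $k\ge1$ are good and the fail-safe never fires.

\medskip
\noindent\emph{The cost.} Since inputs never exceed $T$ in norm, the total cost has second moment at most $CT^6$. By Cauchy--Schwarz, the exceptional event contributes at most $C/T$ to its mean.

On the complementary event, each epoch $k\ge1$ is good and coincides with its run without the fail-safe. Apply Lemma~\ref{lem:cov}(a) with $i=0$ to \eqref{eq:loop}, conditionally on the past, and use \eqref{eq:f} and Lemma~\ref{lem:ce}(b). On the event that the epoch is good, the first $\ell\le L_k$ steps of that run have expected cost at most
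\[
\ell\,(J^\star+Cne_k^2)+Cnm\le\ell J^\star+Cn^2m .
\]
Its inputs have second moments at most $Cn$, so its $m$ idle steps cost at most $Cnm$. There are at most $C\log T$ epochs, and the total regret is at most $Cn^2m\log T+Cn^2\log^2T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Take the family of Lemma~\ref{lem:family}. We may assume $\Reg_T\le n^2\log^2T\le T^{1/8}$ for every $\theta$, since otherwise we are done. The sums in Lemma~\ref{lem:regret} are then at most $CT^{1/8}$.

Put $\delta=T^{-1/4}$. Draw the coordinates of $\theta$ independently from the density $\delta^{-1}\cos^2(\pi s/2\delta)$ on $[-\delta,\delta]$, whose Fisher information is $\pi^2\sqrt T$. Fix a power of two $L\in[\sqrt T,T/2]$. We show that each window $[L,2L)$ contributes at least $cd$ to the regret.

\medskip
\noindent\emph{The parameter cannot be estimated well.} Given the policy's randomness, the likelihood of $y_0,\dots,y_{2L-1}$ is the Gaussian density of $v=y-H^\theta u$. Its covariance $\Gamma\succeq I/4$ is the block Toeplitz matrix of $F^\theta$. The score for $\theta_\alpha$ is
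\[
(\h(X^\alpha)u)^\top\Gamma^{-1}v+\tfrac12\big(v^\top\Gamma^{-1}\,\partial_\alpha\Gamma\,\Gamma^{-1}v-\Tr(\Gamma^{-1}\partial_\alpha\Gamma)\big).
\]
The second term is centered, with variance at most $8\|\partial_\alpha\Gamma\|_F^2\le16L$. For the first term, write $\Gamma=BB^\top$ with $B$ lower triangular. Then $B^{-1}v$ is white noise and $B^{-1}\h(X^\alpha)u$ is predictable. So this term is a martingale with variance at most $4\E\|\h(X^\alpha)u\|^2$. Splitting $u=u^\circ+\tilde u$ on $[0,2L)$, we bound it by
\[
CL|X^\alpha|_F^2+C|X^\alpha|_1^2\,T^{1/8}\le CL .
\]
The van Trees inequality \cite{gill} bounds the Bayes mean squared error of a scalar parameter from below by the reciprocal of the sum of the mean Fisher information and the information of the prior. Applying it to each coordinate, every estimator based on these observations satisfies
\begin{align}
\label{eq:vantrees}
\E\|\hat\theta-\theta\|^2\ge cd/L .
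\end{align}

\medskip
\noindent\emph{Good inputs would reveal the parameter.} Let $y^+_t=y_t\mathbf 1_{t\ge0}$ and $\varrho=u-K^\theta y^+$. Then $\varrho=(I-K^\theta H^\theta)\tilde u+K^\theta(y-y^+)$. By Lemmas~\ref{lem:regret} and~\ref{lem:family}(b), for every $\theta$,
\begin{align}
\label{eq:residual}
\sum_{t=0}^{T-1}\E_\theta\|\varrho_t\|^2\le C\big(\max(\Reg_T,0)+n\big).
\end{align}
Let $\hat\theta$ minimize $\sum_{t=L}^{2L-1}\|u_t-(K^{\hat\theta}y^+)_t\|^2$ over the cube, and put $X=K^{\hat\theta}-K^\theta$. By the triangle inequality,
\begin{align}
\label{eq:ls}
\sum_{t=L}^{2L-1}\|(Xy^+)_t\|^2\le4\sum_{t=L}^{2L-1}\|\varrho_t\|^2 .
\end{align}

Let $\ell=\lceil\log_2T\rceil$. Outside an event of probability $CT^{1/5}/L$, the following hold.
\begin{itemize}
\item[(i)] The empirical second moment of $(y^\circ_t,\dots,y^\circ_{t-\ell})$ over the window is at least $I/4$. Indeed, its mean is at least $I/2$ and each of its $n^2(\ell+1)^2$ entries has variance at most $C/L$, so Chebyshev's inequality applies.
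\item[(ii)] $\sum_{t=0}^{2L-1}\|y_t^\circ\|^2\le TL$ and $\sum_{t=0}^{2L-1}\|(H^\theta\tilde u)_t\|^2\le T^{-1/20}L$, by Markov's inequality.
\end{itemize}
Let $X'$ be the truncation of $X$ to degree $\ell$. By Lemma~\ref{lem:family}(c), $|X|_{\exp}\le CT^{1/50}|X|_F$. Also $|X-X'|_1\le|X|_{\exp}/T$, so $|X'|_F\ge|X|_F/2$ for large $T$. On the window,
\[
Xy^+=X'y^\circ+(X-X')(y^\circ)^++X(H^\theta\tilde u)^+ .
\]
By (i), the first term has squared norm at least $L|X|_F^2/16$. By (ii), the other two have squared norm at most $CT^{-1/100}L|X|_F^2$. Hence the left side of \eqref{eq:ls} is at least $cL\|\hat\theta-\theta\|^2$. On the exceptional event we use $\|\hat\theta-\theta\|^2\le4d/\sqrt T$. Altogether,
\[
\E\|\hat\theta-\theta\|^2\le\frac CL\sum_{t=L}^{2L-1}\E\|\varrho_t\|^2+\frac{Cd}{L}\,T^{-3/10}.
\]

Comparing with \eqref{eq:vantrees} gives $\sum_{t=L}^{2L-1}\E\|\varrho_t\|^2\ge cd$ for large $T$. There are at least $c\log T$ disjoint windows, and $d\ge cn^2\log T$. By \eqref{eq:residual}, some $\theta$ has $\Reg_T\ge cn^2\log^2T$.
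\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonsym}}

\begin{proof}
We construct two networks that look the same under the optimal feedback of the first. Let $b=\rho/2$ and $\sigma^2=1+2b^2$. For the scalar system $y_{t+1}=by_t+u_t$, let $p>0$ be the Riccati solution and $k=pb/(r+p)$ the optimal gain. Put $\lambda=b-k$. Then $k,\lambda>0$ and $rk=p\lambda$. Write $d_t=u_t+ky_t$, and for small $\epsilon\ge0$ consider
\begin{align}
\label{eq:twostate}
y_{t+1}=\lambda y_t+d_t+\epsilon s_t+\sigma e_{t+1},\qquad s_{t+1}=-d_t-\epsilon s_t ,
\end{align}
where $e$ is standard Gaussian white noise. Eliminating $s$ gives
\[
y_{t+1}=(b-\epsilon)y_t+\epsilon\lambda y_{t-1}+u_t+\sigma(e_{t+1}+\epsilon e_t).
\]
This is also the input-output law of \eqref{eq:model} for
\[
A_\epsilon=\begin{bmatrix}b-\epsilon&b&\alpha\\ \epsilon\lambda/b&0&\beta/b\\0&0&0\end{bmatrix},
\qquad \alpha^2+\beta^2=b^2+\sigma^2\epsilon^2,\quad \alpha\beta=\sigma^2\epsilon .
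\]
Indeed, eliminating the hidden nodes gives the same recursion, driven by a moving average with variance $1+b^2+\alpha^2+\beta^2$ and lag-one covariance $\alpha\beta$. We take the solution $(\alpha,\beta)$ that tends to $(b,0)$ as $\epsilon\to0$. Then $\|A_\epsilon\|\le\rho$ for small $\epsilon$.

Since $s_t$ is a function of past inputs and outputs, the optimal stationary controller is the optimal state feedback for \eqref{eq:twostate}. It depends smoothly on $\epsilon$ and equals $d=0$ at $\epsilon=0$. To first order, the value function is that of the feedback $d=0$, namely $py^2+2\epsilon p\lambda ys+\mathcal O(\epsilon^2)$. Minimizing over $d$ in the Bellman equation shows that the coefficient of $y^\circ_t$ in $d_t^\circ=u_t^\circ+ky_t^\circ$ is $\epsilon p\lambda^2/(r+p)+\mathcal O(\epsilon^2)$. Given $s_t$, the output $y^\circ_t$ has variance at least $\sigma^2$. Hence $\E_\epsilon(d_t^\circ)^2\ge c_1\epsilon^2$ for a constant $c_1>0$.

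Take $\epsilon=T^{-1/4}$. Suppose that a policy has regret at most $\gamma\sqrt T$ on both $A_0$ and $A_\epsilon$, where $\gamma$ is a small constant and $\gamma\sqrt T\ge1$. Let $Z=\sum_{t=0}^{T-1}d_t^2$, and note that $d=d^\circ+(1+kH)\tilde u$.

Under $A_0$ we have $d^\circ=0$, so Lemma~\ref{lem:regret} gives $\E_0Z\le C\gamma\sqrt T$. Under $A_\epsilon$, the sum $\sum_t(d^\circ_t)^2$ is a nonnegative Gaussian quadratic form. By the Paley--Zygmund inequality, it exceeds $c_1\sqrt T/2$ with probability at least $1/12$. Lemma~\ref{lem:regret} and Markov's inequality now give
\begin{align}
\label{eq:test}
\mathbb P_\epsilon\big(Z\ge c_1\sqrt T/8\big)\ge\tfrac1{12}-C\gamma,\qquad \mathbb P_0\big(Z\ge c_1\sqrt T/8\big)\le C\gamma .
\end{align}

On the other hand, the two laws are close even if $s_0$ is revealed. The stationary law of $(y_0,s_0)$ is a nondegenerate Gaussian that depends smoothly on $\epsilon$. At later times, the conditional means of $y_{t+1}$ differ by $\epsilon s_t$, where $s_t$ is computed from $s_0$ and the data by \eqref{eq:twostate}. Therefore
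\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\epsilon)\le C\epsilon^2+\frac{\epsilon^2}{2\sigma^2}\,\E_0\sum_{t=0}^{T-1}s_t^2\le C\epsilon^2(1+\E_0Z)\le C\gamma .
\]
For small $\gamma$, this contradicts \eqref{eq:test} by Pinsker's inequality.
\end{proof}

\section{Conclusion}

We showed that a symmetric relaxation system keeps revealing its input-output behavior while it is optimally controlled. As a result, it can be controlled without probing, at the minimax regret $\Theta(n^2\log^2T)$ for any number of hidden nodes, whereas non-symmetric networks force regret $\Omega(\sqrt T)$. Our proof requires a nonnegative spectrum, collocated sensors and actuators with isotropic costs, and known noise levels. Its constants also grow as $\rho\to1$. It remains open whether polylogarithmic regret persists for symmetric matrices with eigenvalues of both signs, for general quadratic costs, and at marginal stability.

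\end{document}
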